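\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mmse}{{\rm mmse}}
\newcommand{\T}{{\sf T}}
\allowdisplaybreaks

\begin{document}
\title{The Exact Limit of Value-Position Encoding for Federated Learning over Capacity-Limited Uplinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the best possible performance of value-position encoding for federated learning (FL) is determined. A device applies a linear transformation to its model update and transmits the positions and values of the top-$S$ entries. The transformation may be any matrix with subquadratically many rows, and both the value quantizer and the decoder are arbitrary. For an uplink of $C\le 0.139$ bits per entry, it is proved that the largest fraction of the update's energy that can be guaranteed in high dimension is exactly $2C\ln 2/(1+2C\ln 2)$. The same formula holds for every $C$ when a vanishing fraction of the entries is selected. Signs alone attain the limit, and exact values cannot improve it. Every optimal design spends almost all of its bits on positions. The remaining gap to Shannon's bound is shown to come entirely from the enumerative position code. Finally, the limit is shown to give the exact convergence constant of FL with memoryless devices on a Gaussian quadratic problem.
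\end{abstract}

\section{Introduction}
Federated learning (FL) trains a model at a parameter server (PS) from updates computed on remote devices \cite{McMahan}. A wireless uplink often carries far less than one bit for each of the $N$ model parameters. A standard remedy is to send only the $S$ largest entries of an update and to keep the error for later rounds \cite{DGC,Stich,EF}. The message then consists of a lossless description of the positions and a lossy description of the values \cite{SBC,DDSGD}.

Yun, Oh, Jeon, and Poor \cite{FedSpar} asked which quantizer and which $S$ are optimal for this {\em value-position encoding} approach. Their framework, FedSpar, rotates the selected values, applies a Lloyd--Max quantizer, and reconstructs linearly. They optimized its two parameters and proved a convergence bound that depends on the compressor only through the guaranteed fraction $\zeta$ of recovered energy. With $C$ bits per entry, FedSpar has $\zeta=\Theta(C/\log(1/C))$ for small $C$, whereas unrestricted compressors can approach Shannon's bound $1-2^{-2C}$ \cite{Albasyoni}. This leaves open what the approach itself can achieve when the transformation, the quantizer, and the decoder are all optimized.

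Several related results are known. Random rotations are widely used before quantization \cite{EDEN}, and large entries can be retained before or after the rotation \cite{TORQUE}. For Gaussian data, entropy-coded scalar quantization matches the slope of Shannon's bound at $C=0$ \cite{Marco}. Shannon's bound itself is reached by selecting large coefficients {\em repeatedly} from an updated residual \cite{SPARC,CROM}. The closest work is that of Shevchenko {\em et al.} \cite{Shevchenko}, who found the optimal distortion of two-layer autoencoders with unit-norm rows, one common odd activation, and a {\em linear} decoder. For a sign activation with a growing dead zone, their formula tends to the curve obtained below. It does not bound nonlinear decoders, which can exploit the many inequalities implied by the unselected entries. It also does not cover unequal rows or thresholds, or the top-$S$ rule.

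In this paper, we determine the limit without these restrictions. The main contributions are as follows.
\begin{itemize}
\item We prove that the optimal $\zeta$ of value-position encoding is $2C\ln2/(1+2C\ln2)$ for $C\le0.139$, and for all $C$ under sparse selection (Theorem~\ref{thm:main}). The converse holds even if the PS receives the selected values exactly.
\item We derive the converse from an inequality for an arbitrary family of thresholded linear measurements (Theorem~\ref{thm:relu}). The proof reveals the input gradually and discards each measurement at its own stopping time.
\item We show that the selected positions are redundant, and that coding the same positions at their joint entropy reaches Shannon's bound (Theorem~\ref{thm:entropy}).
\item We obtain the exact convergence constant of FL with unequal capacities on a Gaussian quadratic problem (Theorem~\ref{thm:fl}). We also characterize the parameters of every optimal design (Corollary~\ref{cor:param}).
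\end{itemize}

{\em Notation:} $\phi$ and $\Phi$ are the standard Gaussian density and distribution function, and $\bar\Phi=1-\Phi$. Entropies are in nats, and $h$ is the binary entropy function. We write $\mmse(\bs x|Y)=\E\|\bs x-\E[\bs x|Y]\|^2$ and
\begin{align*}
R=C\ln2,\qquad c(u)=h(u)+u\ln2,\qquad \omega(z)=z\phi(z)+\frac{\phi(z)^2}{\Phi(z)},
\end{align*}
with $\omega(-\infty)=0$. The function $c$ is concave on $[0,1]$ and increasing on $[0,2/3]$. We use the standard bounds $z\bar\Phi(z)\le\phi(z)$ and $z\phi(z)\le(z^2+1)\bar\Phi(z)$ for $z>0$.

\section{System Model}
Consider a PS that minimizes a loss $F:\R^N\to\R$ with $K$ devices, of which $M$ participate in each round. A participating device $k$ adds its stored error to a stochastic gradient and describes the sum $\bs g$ with $C_kN$ bits. The PS reconstructs $\hat{\bs g}$, and the device stores $\bs g-\hat{\bs g}$. The {\em contraction factor} of the compressor is the largest $\zeta$ such that
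\begin{align}\label{eq:zeta}
\E\|\bs g-\hat{\bs g}\|^2\le(1-\zeta)\|\bs g\|^2,\qquad\forall\bs g\in\R^N.
\end{align}
Suppose that $F$ is $\beta$-smooth and bounded below by $F^\star$, and that the stochastic gradients are unbiased with second moment at most $\epsilon^2$. For one local step and learning rate $2/\sqrt T$, Theorem~1 of \cite{FedSpar} states that
\begin{align}\label{eq:source}
\frac1T\sum_{t=1}^T\E\|\nabla F(\bs w^{(t)})\|^2\le\frac{F(\bs w^{(1)})-F^\star+2\beta\epsilon^2}{\sqrt T}+\frac{16K^2\beta^2\epsilon^2}{M^2T}\max_k\frac{1-\zeta_k}{\zeta_k^2}.
\end{align}
Its proof uses the compressor only through \eqref{eq:zeta}. Optimizing this guarantee therefore means maximizing $\zeta$, which we do over the following class.

\begin{defn}
A {\em value-position code} of rate $C$ has a matrix $\bs A\in\R^{m\times N}$, a sparsification level $S\le m$, and a quantization level $Q\ge2$ such that
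\begin{align}\label{eq:budget}
\log_2\binom mS+S\log_2Q\le CN.
\end{align}
The device computes $\bs y=\bs A\bs g$ and sends the positions of the $S$ largest $|y_j|$, with ties broken by index. It also sends $S\log_2Q$ bits and two real scalars, computed in any way from the selected positions and values. The decoder is arbitrary. The matrix and both maps may depend on shared randomness that is independent of $\bs g$.
\end{defn}

As in \cite{FedSpar}, the two scalars are treated as exact. FedSpar is a code with $\bs A=\bs I_N$. Every such code has $\zeta\le S/N$, as is seen by taking $\bs g$ uniform on $\{\pm1\}^N$.

Some restriction on $m$ is necessary, because $S=1$ and $m\approx2^{CN}$ gives an exhaustive-search vector quantizer. We call a sequence of codes {\em subquadratic} if $m=o(N^2/\ln N)$. We define $\zeta^\star(C)$ as the supremum of $\limsup_{N\to\infty}\zeta$ over all subquadratic sequences of rate $C$.

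\section{The Limit of Value-Position Encoding}
In this section, we state the limit, give a strategy that attains it, and prove the converse. We then identify the source of the gap to Shannon's bound.

\subsection{Main Result}
Let $s^\star=\ln2-\frac12$ and $C^\star=s^\star/(2\ln2)=0.1393\ldots$

\begin{thm}\label{thm:main}
(a) For $0<C\le C^\star$,
\begin{align}\label{eq:main}
\zeta^\star(C)=\frac{2C\ln2}{1+2C\ln2}.
\end{align}
(b) For every $C>0$, the right-hand side of \eqref{eq:main} is the exact limit over subquadratic sequences with $S/m\to0$.

(c) For $C^\star\le C\le1$, we have $\zeta^\star(C)\le1-2(1-C)\ln2/(1+s^\star)^2$.

The limits in (a) and (b) are attained with $Q=2$. All upper bounds remain valid if the PS is given the selected values exactly.
\end{thm}

\subsection{Compression and Reconstruction Strategy}\label{sec:strategy}
Fix $\theta\ge1$ and set
\begin{align*}
p=\bar\Phi(\theta),\qquad m=\Big\lfloor\frac{RN}{c(2p)}\Big\rfloor,\qquad S=\lfloor2pm\rfloor,\qquad s_\theta=\frac{2R\,\phi(\theta)^2}{p\,c(2p)}.
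\end{align*}
With $Q=2$, the constraint \eqref{eq:budget} holds because $\ln\binom mS+S\ln2\le m\,c(S/m)\le RN$. The rows $\bs a_j$ of $\bs A$ are drawn independently from $\mathcal N(\bs0,\bs I_N)$. Let $b_j$ be the sign of $y_j$ if $j$ is selected, and zero otherwise. The device sends $\bs b$ and the mean $\bar y$ of the selected magnitudes. The PS computes
\begin{align*}
\hat{\bs g}=\frac{\bar y}{N(1+s_\theta)}\sum_{j=1}^mb_j\bs a_j.
\end{align*}

By homogeneity, assume $\|\bs g\|=1$. The $y_j$ are then independent standard Gaussian variables, and
\begin{align}\label{eq:decomp}
\sum_jb_j\bs a_j=S\bar y\,\bs g+\sqrt S\,\bs n,
\end{align}
where $\bs n$ is standard Gaussian on $\bs g^\perp$ and independent of $\bs y$. By the law of large numbers, $\bar y\to\phi(\theta)/p$ in probability. Every moment of $\bar y$ is bounded, since $\bar y^2\le\|\bs y\|^2/S$. Hence $S\bar y^2/N\to s_\theta$ in $L^2$, and
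\begin{align*}
\E\|\bs g-\hat{\bs g}\|^2=\E\Big(1-\frac{S\bar y^2}{N(1+s_\theta)}\Big)^2+\frac{(N-1)\E[S\bar y^2]}{N^2(1+s_\theta)^2}\longrightarrow\frac1{1+s_\theta}.
\end{align*}
As $\theta\to\infty$, both $\phi(\theta)^2/p$ and $c(2p)$ are asymptotic to $p\theta^2$, so $s_\theta\to2R$. Letting $\theta$ grow slowly with $N$ gives a subquadratic sequence with $S/m\to0$ and $\zeta\to2R/(1+2R)$. This proves achievability in (a) and (b).

\subsection{Converse}
We first consider thresholds that are fixed in advance. Let $\bs x\sim\mathcal N(\bs0,\bs I_N)$. A {\em reading} is a variable $\max(\bs a^\T\bs x,\theta)$ with $\|\bs a\|=1$ and $\theta\in[-\infty,\infty)$. It is {\em active} if $\bs a^\T\bs x>\theta$, which has probability $p=\bar\Phi(\theta)$. For a finite family $Y$ of readings, let $E(Y)$ be the span of the active directions, and let $r(Y)=N-\dim E(Y)$.

\begin{lem}\label{lem:one}
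If a reading $Y_0$ with threshold $\theta$ is added to $Y$, then
\begin{align*}
\mmse(\bs x|Y)-\mmse(\bs x|Y,Y_0)\le\E\big[r(Y)-r(Y,Y_0)\big]+\omega(\theta).
\end{align*}
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:one}.\end{IEEEproof}

Summing Lemma~\ref{lem:one} over rarely active readings gives only $\zeta\le2R$, which is weaker than Shannon's bound. We instead apply it after part of $\bs x$ has been revealed through a Gaussian channel. This is Eldan's stochastic localization \cite{Eldan}, in the channel form of \cite{EAM}. Three choices of the time at which a reading is discarded lead to three prices for that reading. For $s\ge0$ and $p=\bar\Phi(\theta)$, let $\pi_s(p)$ be the minimum of
\begin{align}
&1+2s,\label{eq:P1}\\
&(1+s)^2\big(p+\omega(\theta)\big),\label{eq:P2}\\
&p\Big\{(1+s)^2+(1+\delta_0)\big[\theta^2+1+(2s+s^2)(z_0^2+1)\big]\Big\}.\label{eq:P3}
\end{align}
The last expression is used only for $\theta>1$, with $z_0=2\sqrt{\ln\theta}$ and $\delta_0=\phi(z_0)/(z_0\Phi(z_0))$. Note that $z_0<\theta$.

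\begin{thm}\label{thm:relu}
For any readings $Y_1,\ldots,Y_n$ with activation probabilities $p_1,\ldots,p_n$, and any $s\ge0$,
\begin{align}\label{eq:relu}
(1+s)^2\,\mmse(\bs x|Y_1,\ldots,Y_n)\ge(1+2s)N-\sum_{l=1}^n\pi_s(p_l).
\end{align}
Moreover, (i) $\limsup_{p\to0}\pi_s(p)/c(2p)\le1$ for every $s$, and (ii) $\pi_s(p)<c(2p)$ whenever $s\le s^\star$ and $0<p\le0.3$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:relu}.\end{IEEEproof}

Theorem~\ref{thm:relu} is non-asymptotic and places no restriction on the number or the geometry of the readings. The threshold of the top-$S$ rule, however, depends on the input. We remove this dependence by estimating the threshold from a random sample of the entries, a technique used in \cite{DGC} to save computation.

\begin{lem}\label{lem:top}
Fix $C$, $s\ge0$, and a sequence $\bar m=o(N^2/\ln N)$. Let $\bs x\sim\mathcal N(\bs\mu,\bs I_N)$, and let $W$ consist of the top-$S$ positions and exact values of $\bs A\bs x$. Assume that $m\le\bar m$ and $\ln\binom mS+S\ln2\le RN$. If $s\le s^\star$, then
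\begin{align}\label{eq:top}
(1+s)^2\,\mmse(\bs x|W)\ge(1+2s-2R)N-o(N),
\end{align}
uniformly in $\bs\mu$, $m$, $S$, and $\bs A$. Along sequences with $S/m\to0$, \eqref{eq:top} holds for every fixed $s$.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:top}.\end{IEEEproof}

To finish the proof of Theorem~\ref{thm:main}, apply a code to $\bs x\sim\mathcal N(\bs0,\bs I_N)$. By \eqref{eq:zeta}, its mean squared error is at most $(1-\zeta)N$. Given the shared randomness, its output is a function of $W$, so Lemma~\ref{lem:top} applies. Taking $s=2R$ gives $1-\zeta\ge1/(1+2R)-o(1)$, which proves (a) and (b). Taking $s=s^\star$ proves (c).

\subsection{Position Encoding}
The limit \eqref{eq:main} is strictly below Shannon's bound $1-e^{-2R}$. Entropy coding each position separately does not close this gap. To see this, suppose that row $j$ is selected when $|\bs a_j^\T\bs x|>\theta_j\ge0$. Its position and sign cost $c(2p_j)$ nats. For $s\le s^\star$, its price in \eqref{eq:relu} is at most $2c(2p_j)$: use two readings if $p_j\le0.3$, and one reading with $\theta=-\infty$ otherwise. Hence the bound \eqref{eq:main} also holds for these codes when $C\le C^\star$, with any number of rows.

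Coding the positions jointly closes the gap completely.

\begin{thm}\label{thm:entropy}
For the strategy in Sec.~\ref{sec:strategy}, any $R>0$, and $\bs g$ uniform on the unit sphere,
\begin{align*}
\limsup_{\theta\to\infty}\,\limsup_{N\to\infty}\,\frac1NH(\bs b|\bs A)\le\frac12\ln(1+2R).
\end{align*}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:entropy}.\end{IEEEproof}

A shared random rotation makes the direction of every input uniform. The same message can therefore be sent at an expected rate approaching $C'=\frac12\log_2(1+2R)$, and its contraction factor approaches $2R/(1+2R)=1-2^{-2C'}$.

\section{Convergence Analysis and Optimization}
In this section, we translate Theorem~\ref{thm:main} into convergence rates and optimal parameters.

\subsection{Convergence Analysis}
For non-convex losses and $C_k\le C^\star$, the best value of $(1-\zeta_k)/\zeta_k^2$ in \eqref{eq:source} is asymptotically $(1+2C_k\ln2)/(2C_k\ln2)^2$. This is smaller than the value for FedSpar by a factor of order $\log^2(1/C_k)$.

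Since \eqref{eq:source} is only an upper bound, we also show that $\zeta^\star$ determines an actual convergence rate. Let $F(\bs w)=\frac12\|\bs w-\bs w^\star\|^2$ with $\bs w^\star\sim\mathcal N(\bs0,\bs I_N)$. In every round, each device observes $\nabla F(\bs w^{(t)})$ plus independent $\mathcal N(\bs0,\bs I_N)$ noise. The devices keep no memory between rounds, so there is no error feedback.

Device $k$ encodes its observation by a value-position code of rate $C_k$ with at most $\bar m$ rows, where $\bar m/N\to\infty$ and $\bar m=o(N^2/\ln N)$. The PS chooses the iterates, the codes, and the output $\hat{\bs w}$ in any way from past messages. Let $\mathcal E(N,T)$ be the infimum of $\E\|\nabla F(\hat{\bs w})\|^2$ after $T$ rounds.

\begin{thm}\label{thm:fl}
If $0<C_k\le C^\star$ for all $k$, then
\begin{align*}
\lim_{N\to\infty}\limsup_{T\to\infty}\frac TN\,\mathcal E(N,T)=\bigg(\sum_{k=1}^K\frac{2C_k\ln2}{1+2C_k\ln2}\bigg)^{-1},
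\end{align*}
and the same holds with $\liminf$ in place of $\limsup$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:fl}.\end{IEEEproof}

Without compression the constant is $1/K$. In this model, a device of capacity $C_k$ is thus worth exactly a fraction $\zeta^\star(C_k)$ of an unconstrained device.

\subsection{Parameter Optimization}
In FedSpar, the best design balances $S$ against $Q$. Once the transformation is optimized, the balance moves entirely to the positions.

\begin{cor}\label{cor:param}
Let $0<C\le C^\star$. Every subquadratic sequence of rate $C$ with $\zeta\to\zeta^\star(C)$ satisfies
\begin{align*}
\frac mN\to\infty,\qquad S\sim\frac{CN}{\log_2(m/N)},\qquad S\log_2Q=o(N).
\end{align*}
\end{cor}
\begin{IEEEproof}
Since $\zeta\le m/N$, we have $m=\Omega(N)$. Suppose that $S/m\to2u>0$ along a subsequence. If $2u\ge0.23$, then $c(2u)\ge\ln2$, so $m\le CN+o(N)$. This gives $\lim\zeta\le C<\zeta^\star(C)$, a contradiction.

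If $2u<0.23$, take $s=2R$ and the tangent $\ell_u$ in \eqref{eq:tangent}. By Theorem~\ref{thm:relu}, $\ell_u-\pi_s$ extends to a continuous positive function on $[0,1]$. The bound \eqref{eq:sumprice} then improves by $\Omega(m)$, which is again a contradiction.

Hence $S/m\to0$ and $S=o(N)$. Lemma~\ref{lem:top} charges only the positions and one bit per value, and $\zeta^\star$ is strictly increasing. Therefore $\log_2\binom mS\sim S\log_2(m/S)\sim CN$, from which the three claims follow.
\end{IEEEproof}

\section{Numerical Results}
Table~\ref{tab} evaluates the preceding formulas at four capacities used in \cite{FedSpar}. The limit is exact at $C=0.05$ and $C=0.1$, and it is known to within $0.004$ at $C=0.2$. Convergence to the limit is only logarithmic in the redundancy. For example, $S/m=10^{-3}$ corresponds to $m\approx8N$ at $C=0.1$ and achieves about three quarters of the limit. All entries are worst-case factors; on sparse updates, $\bs A=\bs I_N$ can do much better than its guarantee.

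\begin{table}[h]
\centering
\caption{Contraction factors as $N\to\infty$.}\label{tab}
\begin{tabular}{|l|c|c|c|c|}\hline
$C$ (bits/entry)&0.05&0.1&0.2&0.4\\\hline\hline
Upper bound for $\bs A=\bs I_N$, including FedSpar&0.005&0.011&0.026&0.063\\\hline
Strategy of Sec.~\ref{sec:strategy}, $S/m=10^{-3}$&0.048&0.092&0.169&0.289\\\hline
Strategy of Sec.~\ref{sec:strategy}, $S/m\to0$&0.065&0.122&0.217&0.357\\\hline
Converse in Theorem~\ref{thm:main}&0.065&0.122&0.221&0.416\\\hline
Shannon's bound&0.067&0.129&0.242&0.426\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have determined the exact limit of value-position encoding at low capacity, over all subquadratic transformations, quantizers, and decoders. The optimal design uses a redundant transformation and spends almost every bit on positions. Its only loss relative to Shannon's bound is the redundancy of the position code. Three questions remain open: the limit for $C>C^\star$ when $S/m$ does not vanish, the limit of the top-$S$ rule when $m$ lies between $N^2/\ln N$ and exponential size, and the analogue of Theorem~\ref{thm:fl} for devices with memory.

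\appendices
\section{Proof of Lemma~\ref{lem:one}}\label{app:one}
We use the Pr\'ekopa--Leindler inequality \cite{Prekopa}: if nonnegative functions satisfy $f_2((1-\lambda)\bs x+\lambda\bs x')\ge f_0(\bs x)^{1-\lambda}f_1(\bs x')^\lambda$ for all $\bs x,\bs x'$, then $\int f_2\ge(\int f_0)^{1-\lambda}(\int f_1)^\lambda$. In particular, marginals of log-concave functions are log-concave.

Write $U=\bs a^\T\bs x$ and $Y_0=\max(U,\theta)$. If $\bs a\in E(Y)$, then $Y_0$ changes neither the posterior nor $r$. It therefore suffices to consider the event $\mathcal G=\{\bs a\notin E(Y)\}$.

{\em Step 1 (the gain for a given $Y$).} In this step, all expectations are conditional on a value of $Y$ in $\mathcal G$. The vector $\bs x$ has a density $\varrho$ proportional to $e^{-\|\bs x\|^2/2}$ on a convex subset of a translate of $E(Y)^\perp$. Thus $U$ has a log-concave density $f=e^{-V}$. Let $\bs\gamma(u)=\E[\bs x|U=u]$.

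Fix $u,u'$ in the interior of the support of $f$, and put $\bs v=\bs\gamma(u)-\bs\gamma(u')$. Since $\|\bs x-\bs x'\|^2\ge2\bs v^\T(\bs x-\bs x')-\|\bs v\|^2$,
\begin{align*}
\varrho((1-\lambda)\bs x+\lambda\bs x')\ge\big(\varrho(\bs x)e^{\lambda\bs v^\T\bs x}\big)^{1-\lambda}\big(\varrho(\bs x')e^{-(1-\lambda)\bs v^\T\bs x'}\big)^{\lambda}e^{-\lambda(1-\lambda)\|\bs v\|^2/2}.
\end{align*}
Apply the Pr\'ekopa--Leindler inequality on the parallel slices $\{U=u\}$ and $\{U=u'\}$, and then Jensen's inequality on each slice. This gives
\begin{align*}
f((1-\lambda)u+\lambda u')\ge f(u)^{1-\lambda}f(u')^\lambda e^{\lambda(1-\lambda)\|\bs v\|^2/2}.
\end{align*}
Letting $\lambda\to0$ yields $V(u')-V(u)-V'(u)(u'-u)\ge\|\bs v\|^2/2$. Adding the symmetric inequality, we obtain for almost all $u,u'$ that
\begin{align}\label{eq:curve}
\|\bs\gamma(u)-\bs\gamma(u')\|^2\le(u-u')(V'(u)-V'(u')).
\end{align}

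Let hats denote conditional expectations given $Y_0$, and let subscripts $1,2$ denote independent copies. Distinct values of $Y_0$ correspond to disjoint ordered intervals of $U$, possibly single points. On such a pair of intervals, each factor on the right of \eqref{eq:curve} has a fixed sign. The triangle and Cauchy--Schwarz inequalities therefore give
\begin{align*}
\|\hat{\bs x}_1-\hat{\bs x}_2\|^2\le(\hat U_1-\hat U_2)\big(\widehat{V'(U)}_1-\widehat{V'(U)}_2\big).
\end{align*}
Averaging shows that the reduction in mean squared error, ${\rm tr}\,{\rm Cov}(\hat{\bs x})$, is at most ${\rm Cov}(\hat U,V'(U))$.

We have $\hat U=\psi(U)$, where $\psi(u)=u$ for $u>\theta$ and $\psi(u)=\bar u\triangleq\E[U|U\le\theta]$ otherwise. Integrate by parts over the interior of the support. The boundary terms are nonpositive, because $\psi$ is nondecreasing with mean $\E U$. Thus
\begin{align}\label{eq:gain}
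{\rm Cov}(\hat U,V'(U))=-\int(\psi-\E U)f'\le\Prob(U>\theta)+f(\theta^-)(\theta-\bar u),
\end{align}
where the last term is read as zero if $f(\theta^-)=0$. On $\mathcal G$, the quantity $r$ drops by one exactly when $U>\theta$. The first term in \eqref{eq:gain} therefore averages to $\E[r(Y)-r(Y,Y_0)]$.

{\em Step 2 (averaging the last term).} An outcome $y$ of $Y$ consists of the active set and the projection of $\bs x$ on $E(Y)$. On the outcomes in $\mathcal G$, let $\nu$ be counting measure on the active set times Lebesgue measure on the projection. Write the joint density of $(Y,U)$ as $w_y(u)\phi(u)$. Then $\int w_y(u)\,\nu(dy)\le1$ for almost all $u$, and also for $u=\theta^-$ by Fatou's lemma.

The function $w_y$ is log-concave. Indeed, it is a marginal of $e^{-(\|\bs x\|^2-(\bs a^\T\bs x)^2)/2}$ times the indicator of the convex set of points with the given active set.

Let $P(v)=\Phi(v)/\Phi(\theta)$ for $v\le\theta$, and let $\bar w_y(v)$ be the $P$-average of $w_y$ over $(-\infty,v]$. Since $\theta-\bar u$ is the integral of the conditional distribution function,
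\begin{align}\label{eq:wall}
\E\big[1_{\mathcal G}f(\theta^-)(\theta-\bar u)\big]=\phi(\theta)\int_{-\infty}^\theta P(v)\int\frac{w_y(\theta^-)\,\bar w_y(v)}{\bar w_y(\theta)}\,\nu(dy)\,dv.
\end{align}
If the numerator is positive, then $w_y>0$ on $(v,\theta)$. Convexity of the reciprocal gives
\begin{align*}
\frac1{\bar w_y(\theta)}\le\frac{P(v)}{\bar w_y(v)}+\int_v^\theta\frac{dP(u')}{w_y(u')}.
\end{align*}
For $u<u'<\theta$, log-concavity gives $w_y(u)w_y(\theta^-)\le w_y(u')w_y(u+\theta-u')$. Hence
\begin{align*}
\frac{w_y(\theta^-)\,\bar w_y(v)}{\bar w_y(\theta)}\le P(v)w_y(\theta^-)+\int_v^\theta\!\!\int_{-\infty}^vw_y(u+\theta-u')\,\frac{dP(u)}{P(v)}\,dP(u').
\end{align*}
The $\nu$-integral of the right-hand side is at most $P(v)+(1-P(v))=1$. Thus \eqref{eq:wall} is at most $\phi(\theta)\int_{-\infty}^\theta P(v)\,dv=\omega(\theta)$, which proves the lemma.

\section{Proof of Theorem~\ref{thm:relu}}\label{app:relu}
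{\em Step 1 (a potential).} Let $(\mathcal F_\tau)$ be the filtration generated by $\tau\bs x+\bs B_\tau$, where $\bs B$ is an independent standard Brownian motion. Given $\mathcal F_\tau$, we have $\bs x\sim\mathcal N(\bs\mu_\tau,\sigma_\tau^2\bs I_N)$ with $\sigma_\tau^2=1/(1+\tau)$. Put
\begin{align*}
z_l(\tau)=\frac{\theta_l-\bs a_l^\T\bs\mu_\tau}{\sigma_\tau},\qquad d_\tau=\frac1{1+\tau+s}.
\end{align*}
For $J\subseteq\{1,\ldots,n\}$, define
\begin{align*}
\Psi_J(\tau)=d_\tau^{-2}\,\E\big[{\rm tr}\,{\rm Cov}(\bs x|Y_J,\mathcal F_\tau)-d_\tau\,r(Y_J)\,\big|\,\mathcal F_\tau\big].
\end{align*}
This potential has three properties.

First, $\Psi_J$ is a supermartingale. The posterior covariance at time $\tau$ vanishes on $E(Y_J)$. Let $\lambda_1,\ldots,\lambda_r$ be its eigenvalues on $E(Y_J)^\perp$. After a further time $\Delta$, the best linear estimator has error $\sum_i\lambda_i/(1+\Delta\lambda_i)$. By concavity,
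\begin{align*}
\frac{\lambda}{1+\Delta\lambda}-d_{\tau+\Delta}\le\frac{d_{\tau+\Delta}^2}{d_\tau^2}(\lambda-d_\tau).
\end{align*}
Summing over the $r$ eigenvalues proves the claim.

Second, for $l\notin J$ we have $\Psi_{J\cup\{l\}}(\tau)\ge\Psi_J(\tau)-\chi_l(\tau)$, where
\begin{align*}
\chi_l=s(1+s\sigma^2)\,\bar\Phi(z_l)+(\sigma^{-2}+2s+s^2)\,\omega(z_l).
\end{align*}
To see this, let $\delta\le\bar\Phi(z_l)$ be the conditional expected drop in $r$. Lemma~\ref{lem:one}, applied given $\mathcal F_\tau$, bounds the drop in mean squared error by $\sigma^2(\delta+\omega(z_l))$. So $\Psi$ drops by at most $[(\sigma^2-d)\delta+\sigma^2\omega(z_l)]/d^2$. Now use $(\sigma^2-d)/d^2=s(1+s\sigma^2)$ and $\sigma^2/d^2=\sigma^{-2}+2s+s^2\sigma^2$.

Third, $\Psi_\emptyset=N(\sigma^2-d)/d^2\ge Ns$.

{\em Step 2 (discarding the readings).} Let $\tau_1,\ldots,\tau_n$ be stopping times with values in a finite grid, and remove $l$ from $J$ at time $\tau_l$. The set that remains at a grid time $\tau$ is $\mathcal F_\tau$-measurable. We use the first property between grid times, the second at each removal, and the third at the end. This gives
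\begin{align*}
\Psi_{\{1,\ldots,n\}}(0)\ge Ns-\sum_l\E\chi_l(\tau_l).
\end{align*}
Each $\chi_l$ is continuous and bounded on bounded time intervals. Rounding up therefore extends the inequality to all bounded stopping times. Since $d_0=1/(1+s)$ and $\E r\ge N-\sum_lp_l$, we obtain
\begin{align}\label{eq:master}
(1+s)^2\,\mmse(\bs x|Y_1,\ldots,Y_n)\ge(1+2s)N-\sum_l\big[(1+s)p_l+\E\chi_l(\tau_l)\big].
\end{align}

{\em Step 3 (the three prices).} The choice can be made separately for each reading, so we omit $l$. Replacing $\theta$ by $-\infty$ can only reduce the left-hand side of \eqref{eq:master}. With a deterministic time tending to infinity, the bracket then tends to \eqref{eq:P1}. Removing the original reading at time zero gives \eqref{eq:P2}.

For \eqref{eq:P3}, stop when $z$ first reaches $z_0$, or at a fixed time $\bar\tau$ if that comes earlier. The process $\bar\Phi(z)=\Prob(\bs a^\T\bs x>\theta|\mathcal F_\tau)$ is a martingale. So is its second derivative in $\theta$, which is $\sigma^{-2}z\phi(z)$. Both are bounded up to $\bar\tau$. At the stopping time, therefore,
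\begin{align*}
\E\bar\Phi(z)=p,\qquad\E[\sigma^{-2}z\phi(z)]=\theta\phi(\theta)\le(\theta^2+1)p.
\end{align*}
Since $z$ starts at $\theta>z_0$, we also have $z\ge z_0$ at that time, so $\omega(z)\le(1+\delta_0)z\phi(z)$. If $z_0$ has been reached, then $z\phi(z)\le(z_0^2+1)\bar\Phi(z)$. Otherwise $\sigma=\sigma_{\bar\tau}$. Hence
\begin{align*}
\E[z\phi(z)]\le(z_0^2+1)p+\sigma_{\bar\tau}^2\,\theta\phi(\theta).
\end{align*}
Substituting these bounds, using $\sigma\le1$, and letting $\bar\tau\to\infty$ gives \eqref{eq:P3}. This proves \eqref{eq:relu}.

{\em Step 4 (comparison with the bit cost).} Note that $c(2p)=-2p\ln p-(1-2p)\ln(1-2p)$. For $\theta\ge1.5$, the bounds $p\le\phi(\theta)/\theta$ and $p\le0.0669$ give
\begin{align}\label{eq:cost}
\frac{c(2p)}p\ge-2\ln p+2(1-2p)\ge\theta^2+2\ln\theta+3.57.
\end{align}
Put $\kappa=(1+s)^2$. Since $z_0<\theta$ and $\phi(z_0)=\theta^{-2}/\sqrt{2\pi}$, \eqref{eq:P3} gives
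\begin{align}\label{eq:price}
\frac{\pi_s(p)}p\le\theta^2+4(\kappa-1)\ln\theta+2\kappa+\kappa\,\frac{1+\theta^{-2}}{\sqrt{2\pi}\,z_0\Phi(z_0)}.
\end{align}
Together, \eqref{eq:cost} and \eqref{eq:price} prove (i).

If $s\le s^\star$, then $\kappa<1.424$. The last fraction in \eqref{eq:price} decreases in $\theta$ and is below $0.504$ at $\theta=1.5$. Thus \eqref{eq:price} is at most $\theta^2+1.7\ln\theta+3.566$, which proves (ii) for $\theta\ge1.5$.

The remaining values of $p\le0.3$ have $\theta\in[0.5,1.5]$, where we use \eqref{eq:P2}. For standard Gaussian $U$, the quantity $p+\omega(\theta)$ is the variance of $\E[U|\max(U,\theta)]$, so it decreases in $\theta$. On this range, $c(2p)$ also decreases in $\theta$. The following endpoint values therefore complete the proof.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
Interval of $\theta$&$1.424\,(p+\omega(\theta))$ at the left end&$c(2p)$ at the right end\\\hline
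$[0.5,\,0.75]$&$\le0.946$&$\ge1.002$\\
$[0.75,\,1]$&$\le0.812$&$\ge0.844$\\
$[1,\,1.2]$&$\le0.670$&$\ge0.698$\\
$[1.2,\,1.35]$&$\le0.557$&$\ge0.589$\\
$[1.35,\,1.5]$&$\le0.475$&$\ge0.485$\\\hline
\end{tabular}
\end{center}

\section{Proof of Lemma~\ref{lem:top}}\label{app:top}
Choose $\varepsilon=\varepsilon_N\to0$ with $\varepsilon\ge N^{-1/3}$ and $\bar m\le\varepsilon^3N^2/\ln N$. Put $S'=\max(S,\varepsilon N/\ln N)$. Since $\binom mS\ge e^{mh(S/m)}/(m+1)$, we have $m\,c(S/m)\le RN+o(N)$.

{\em Step 1 (dense selection).} Suppose that $S'/m>0.23$. If $S'>S$, then $m=o(N)$, and \eqref{eq:top} follows from $\mmse(\bs x|W)\ge N-m$. The case $S'=S$ is excluded when $S/m\to0$, so there we may assume $s\le s^\star$. Since $c\ge\ln2$ on $[0.23,1]$, we have $m\ln2\le RN+o(N)$. Then \eqref{eq:top} follows from
\begin{align*}
(1+s)^2\,\mmse(\bs x|W)\ge(1+2s)(N-m)\ge(1+2s)N-2m\ln2.
\end{align*}
From now on, $S'/m\le0.23$. We have $m\,c(S'/m)\le RN+o(N)$, because $S'>S$ implies $m\,c(S'/m)\le S'\ln(2em)=o(N)$.

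{\em Step 2 (fixing the threshold).} Sample each row independently with probability $\rho=\ln N/(\varepsilon^2N)$. Then $\rho m\le\varepsilon N$ and $\rho S'\ge1/\varepsilon$. Let $q=\lceil(1+\varepsilon^{1/3})\rho S'\rceil$. Let $\vartheta$ be the $q$-th largest sampled magnitude of $\bs y=\bs A\bs x$, or zero if fewer than $q$ rows are sampled.

List the sampling indicators in decreasing order of $|y_j|$, and extend them to an infinite Bernoulli sequence. Let $\Gamma$ be the position of the $q$-th success. It is independent of $\bs x$, with mean $q/\rho=(1+o(1))S'$ and variance at most $q/\rho^2$. Chebyshev's inequality gives $\Prob(\Gamma\le S)\le3\varepsilon^{1/3}$. At most $\Gamma$ rows have $|y_j|>\vartheta$.

Let $W'$ consist of the sampled indices, their values, and the $2m$ variables $\max(\pm y_j,\vartheta)$. Almost surely, a row with $|y_j|=\vartheta$ is zero or equals a sampled row up to sign. Thus $W'$ determines all entries with $|y_j|\ge\vartheta$. It determines $W$ whenever there are at least $S$ such entries, which is the case if $\Gamma>S$. Using the estimate $\bs\mu$ otherwise, we obtain
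\begin{align*}
\mmse(\bs x|W')\le\mmse(\bs x|W)+3\varepsilon^{1/3}N.
\end{align*}

Given the sampled indices and values, $\vartheta$ is fixed, and $\bs x$ is a unit-variance isotropic Gaussian vector on an affine subspace. The expected dimension of this subspace is at least $(1-\varepsilon)N$. Each of the $2m$ variables is either constant, in which case we set $p_l=\pi_s(p_l)=0$, or a reading up to shift and scale. Applying Theorem~\ref{thm:relu} conditionally gives
\begin{align}\label{eq:reduced}
(1+s)^2\,\mmse(\bs x|W)\ge(1+2s)N-\E\sum_{l=1}^{2m}\pi_s(p_l)-o(N),\qquad\E\sum_{l=1}^{2m}p_l\le(1+o(1))S'.
\end{align}

{\em Step 3 (adding the prices).} Let $u=S'/(2m)\le0.115$. The tangent of the concave function $p\mapsto c(2p)$ at $u$ is
\begin{align}\label{eq:tangent}
\ell_u(p)=-2p\ln u-(1-2p)\ln(1-2u).
\end{align}
It is positive and increasing on $[0,1]$, and $\ell_u(0.3)\ge\ell_{0.115}(0.3)>1.40>2\ln2$. If $s\le s^\star$, then \eqref{eq:P1} and Theorem~\ref{thm:relu}(ii) give $\pi_s\le\ell_u$ on $[0,1]$. Hence
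\begin{align}\label{eq:sumprice}
\E\sum_l\pi_s(p_l)\le\E\sum_l\ell_u(p_l)\le(1+o(1))\,2m\,c(S'/m)\le2RN+o(N),
\end{align}
which together with \eqref{eq:reduced} proves \eqref{eq:top}.

Finally, let $s$ be arbitrary and $S/m\to0$. The budget then forces $S'=o(N)$. By Theorem~\ref{thm:relu}(i) and \eqref{eq:P1}, for each $\delta>0$ there is a $p_\delta>0$ such that
\begin{align*}
\pi_s(p)\le(1+\delta)\ell_u(p)+(1+2s)p/p_\delta,\qquad\forall p\in[0,1].
\end{align*}
The total price is thus at most $(1+\delta)2RN+o(N)$. Letting $\delta\to0$ finishes the proof.

\section{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}
Let $b_j'={\rm sign}(y_j)1\{|y_j|>\theta\}$. The vectors $\bs b$ and $\bs b'$ differ in $O(\sqrt N)$ places on average, so $H(\bs b|\bs b')=o(N)$. It suffices to bound $H(\bs b'|\bs A)$.

Put $\bs L_j=\sum_{i<j}b_i'\bs a_i$ and $U_j=\bs a_j^\T\bs L_j/\|\bs L_j\|$, with $U_j=0$ if $\bs L_j=\bs0$. The chain rule gives $H(\bs b'|\bs A)\le\sum_jH(b_j'|U_j)$.

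Fix $\alpha\in(0,1]$, and let $j=\lceil\alpha m\rceil$ and $v^2=1/(1+\alpha s_\theta)$. As in \eqref{eq:decomp}, the cosine of the angle between $\bs L_j$ and $\bs g$ tends to $\sqrt{1-v^2}$ in probability. The row $\bs a_j$ is independent of $(\bs g,\bs L_j)$. Hence $(y_j,U_j)$ converges in law to a pair $(y,U)$ of standard Gaussian variables with that correlation. Mutual information is lower semicontinuous under weak convergence, so
\begin{align*}
\limsup_{N\to\infty}H(b_j'|U_j)\le2\,\E h(\bar\Phi(z)),\qquad z=\frac{\theta-\sqrt{1-v^2}\,U}{v}.
\end{align*}

Let $Z=(y-\sqrt{1-v^2}\,U)/v$. Given $y$, its law is $\mathcal N(vy,1-v^2)$, and $z\le Z$ when $y>\theta$. We have $\bar\Phi(z)=\Prob(y>\theta|U)$, $h(u)\le u(1-\ln u)$, and $-\ln\bar\Phi(Z)\le Z^2/2+|Z|+1$. Therefore
\begin{align*}
2\,\E h(\bar\Phi(z))\le\E\big[1\{y>\theta\}(Z^2+2|Z|+4)\big]=p\big(v^2\theta^2+O(\theta)\big),
\end{align*}
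uniformly in $v$. Each conditional entropy is at most $\ln3$, so the reverse Fatou lemma gives
\begin{align*}
\limsup_{N\to\infty}\frac{H(\bs b|\bs A)}N\le\frac{Rp}{c(2p)}\Big(\theta^2\int_0^1\frac{d\alpha}{1+\alpha s_\theta}+O(\theta)\Big).
\end{align*}
As $\theta\to\infty$, we have $c(2p)\sim p\theta^2$ and $s_\theta\to2R$. The right-hand side thus tends to $\frac12\ln(1+2R)$.

\section{Proof of Theorem~\ref{thm:fl}}\label{app:fl}
{\em Lower bound.} We use a Gaussian form of the van Trees argument \cite{GillLevit}, which was applied to one-bit mean estimation in \cite{Kipnis}. Number the $KT$ messages in order, and let $\bs n_i$ be the noise in observation $i$. The output $\hat{\bs w}$ is a function of the vectors $\bs w^\star-\bs n_i$ and of independent randomness. The Gaussian vector $\bs\Lambda=\bs w^\star+\sum_i\bs n_i$ is uncorrelated with these vectors, and hence independent of $\hat{\bs w}$. Thus
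\begin{align*}
\E[(\bs w^\star-\hat{\bs w})^\T\bs\Lambda]=N.
\end{align*}

In this identity, replace $\bs\Lambda$ by its conditional mean given $\bs w^\star$, the randomness, and all messages. This mean is $\bs w^\star+\sum_i\bs e_i$, where $\bs e_i$ is the conditional mean of $\bs n_i$. Later messages depend on $\bs n_i$ only through message $i$. The $\bs e_i$ are therefore martingale differences, orthogonal to $\bs w^\star$.

Given $\bs w^\star$ and the past, observation $i$ has law $\mathcal N(\bs\mu,\bs I_N)$ for some $\bs\mu$. If it belongs to device $k$, Lemma~\ref{lem:top} gives $\E\|\bs e_i\|^2\le N(\zeta^\star(C_k)+o(1))$, where $o(1)$ vanishes as $N\to\infty$ uniformly in $i$. By the Cauchy--Schwarz inequality,
\begin{align*}
\mathcal E(N,T)\ge\frac{N}{1+T\sum_k(\zeta^\star(C_k)+o(1))}.
\end{align*}

{\em Upper bound.} Each device uses the strategy in Sec.~\ref{sec:strategy} with fresh matrices. By \eqref{eq:decomp}, after a deterministic rescaling of the decoder,
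\begin{align*}
\E[\hat{\bs g}|\bs g]=\zeta_k\bs g,\qquad\E\big[\|\hat{\bs g}\|^2\big|\bs g\big]=\zeta_k\|\bs g\|^2.
\end{align*}
If $\theta$ grows slowly enough with $N$, then $m\le\bar m$ and $\zeta_k\to\zeta^\star(C_k)$. Let $Z=\sum_k\zeta_k$, start from $\bs w^{(1)}=\bs0$, and set
\begin{align*}
\bs w^{(t+1)}=\bs w^{(t)}-\frac1{Z(t+1)}\sum_k\hat{\bs g}_k^{(t)}.
\end{align*}
The reconstructions are conditionally independent given $\bs w^\star$ and the past. Hence $D_t=\E\|\bs w^{(t)}-\bs w^\star\|^2$ satisfies
\begin{align*}
(t+1)^2D_{t+1}\le t^2D_t+\frac{D_t+N}Z.
\end{align*}
Since $\prod_t(1+1/(Zt^2))<\infty$, we have $t^2D_t=O(t)$ and thus $D_t\to0$. Summing the recursion gives $\limsup_{T}TD_T\le N/Z$, which matches the lower bound as $N\to\infty$.

\end{document}
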